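# Propose, Screen, Vote: Reaching the Condorcet Winner with an Informed Committee and One Referendum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a committee can prepare a single binary referendum so that the electorate's Condorcet winner is chosen. There are $m\ge3$ alternatives and an odd number $N$ of agents, whose strict preferences are arbitrary and common knowledge. Under Propose, Screen, Vote (PSV), committee members submit proposals and reduce them to two by roll calls, and the electorate votes once. If a Condorcet winner exists and no alternative is preferred to it by two thirds or more of the committee, it is the outcome of every equilibrium. Among sequential procedures with one referendum, this threshold is optimal. A committee of $\lceil 18\ln(m/\delta)\rceil$ agents drawn by lot therefore delivers the exact Condorcet winner with probability at least $1-\delta$, whatever the size of the electorate and of its majorities. We prove matching lower bounds for all sequential one-referendum procedures whose lots are drawn at the outset. For Euclidean preferences in $d$ dimensions, which are unrestricted if $d\ge N$, and for $\delta\le1/5$, the smallest sufficient committee has size $\Theta(\min\{N,\ \min\{d,\ln m\}+\ln(1/\delta)\})$.

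## 1 Introduction

A polity can rarely call its members to the ballot box more than once on the same issue. The number of conceivable policies, on the other hand, may be very large. Some smaller body must reduce them to the two that appear on the ballot, and its members have interests of their own. Even if one policy would defeat every other, that is, even if there is a Condorcet winner, they may prefer to keep it from the voters.

Gersbach (2026) asks whether proposal-making can be organized so that one round of majority voting finds the Condorcet winner. His procedure, Propose or Vote (PoV), is analyzed for symmetric single-peaked preferences on a line. There the Condorcet winner is the favorite of the median agent, who has every reason to propose it. In general it may be nobody's favorite, and PoV can then miss it (see Section 3).

This paper takes up the question for arbitrary strict preferences over a finite set of alternatives, retaining the assumption of complete information. We also ask how many agents must take part in preparing the ballot, and how representative they must be.

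Our procedure is called Propose, Screen, Vote (PSV). Each member of a committee names an alternative. The resulting list is divided into three slates, each member supports one of them in a roll call, and the least supported slate is deleted. This is repeated until two alternatives remain, which takes logarithmically many roll calls in the size of the committee. The whole electorate then chooses between the two.

We obtain the following results for profiles with a Condorcet winner $c$.

First, $c$ is the only equilibrium outcome of PSV whenever no alternative is preferred to $c$ by two thirds or more of the committee (Theorem 1). A majority of the committee may even rank $c$ last. No sequential procedure with one referendum tolerates a greater bias. With $r$ referenda and more than $2^r$ alternatives, the threshold is $2^r/(2^r+1)$ (Theorem 2).

Second, a committee drawn by lot meets the condition with high probability (Theorem 3). With a million alternatives, 498 members and at most 16 roll calls bring the probability of missing $c$ below one in a million. This holds even if $c$ wins its comparisons by a single vote in an arbitrarily large electorate.

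Third, such committees are as small as possible, up to a constant factor (Theorem 4). The comparison class consists of all sequential procedures with one referendum in which lots are drawn at the outset. It allows any method of selecting the committee and any finite number of moves by its members. In large electorates, the required size grows with the logarithm of the number of alternatives or with the dimension of the policy space, whichever is smaller.

Fourth, for $N\ge20{,}000$, a variant of PSV with longer messages selects $c$ with certainty. Before the referendum, a bare majority of the agents speak once, and then $O(\log^2N)$ agents speak once (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the two-thirds result, and Section 5 shows that it is sharp. Section 6 treats committees drawn by lot, Section 7 implementation with certainty, and Section 8 elections. Section 9 concludes. The proofs of the theorems are in the Appendix.

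## 2 Relation to Literature

Our starting point is Gersbach (2026). Gersbach and Valkanova (2026) show that, on a line and under distributional assumptions, two majority votes with random proposers implement the Condorcet winner. They leave more general preference domains to future research. We depart from PoV in two respects: agents move in sequence, and those who prepare the ballot keep their vote.

On unrestricted domains, sophisticated voting on a binary agenda selects the Condorcet winner whenever the agenda contains it (Miller, 1977; McKelvey and Niemi, 1978). An agenda containing all $m$ alternatives needs at least $\log_2m$ votes of the electorate on some path. Herrero and Srivastava (1992) and Dutta and Sen (1993) develop the theory of implementation by backward induction. Peress (2008) obtains the Condorcet winner, under additional conditions, with a multi-stage runoff and with a nomination rule.

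The closest positive result is due to Bag, Sabourian, and Winter (2009). They show that repeated ballots of the electorate, each eliminating one candidate, select from the top cycle. We use the idea of their induction: when only one elimination can remove the Condorcet winner, a ballot is in effect a choice between two outcomes. In our procedure, all ballots but the last are held in a committee whose majority relation may differ entirely from that of the electorate.

Shortlisting by a committee, followed by the choice of an outside party, is known as the rule of $k$ names (Barberà and Coelho, 2010, 2017). That literature studies how the screening rule and the size of the coalition needed to secure a place on the list divide power between the two sides. Read in its terms, our first two theorems determine when a screening procedure can guarantee the chooser's favorite as the unique backward induction outcome.

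Two further ideas have antecedents. Our proposal stage uses the argument of Milgrom and Roberts (1986) that interested parties bring the decision maker's best option forward unless all of them prefer something else. The recursion on three slates parallels the interpolation argument of Baker and Pixley (1975) for algebras with a majority operation.

Finally, Meir, Sandomirskiy, and Tennenholtz (2021) and Caragiannis, Micha, and Peters (2024) bound the welfare loss when a random panel decides according to its own preferences. The latter find that panels of order $\log m$ are necessary and sufficient for approximate optimality. The rankings of a small sample cannot identify the exact Condorcet winner: if the electorate consists of two equal camps with opposite rankings and one further agent, the Condorcet winner is that agent's favorite. Exactness in our results comes from the members' anticipation of the referendum. Our lower bound, like a construction of Caragiannis et al., provides attractive alternatives for every possible panel. It needs a new argument, because our committee knows the Condorcet winner and a procedure might extract that knowledge.

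## 3 The Model

There are $N=2k+1\ge3$ agents and a set $X$ of $m\ge3$ alternatives. Each agent $i\in[N]=\{1,\dots,N\}$ has a strict ranking of $X$. The profile of rankings is common knowledge. An alternative $x$ *beats* $y$ if at least $k+1$ agents prefer $x$ to $y$. A *Condorcet winner* beats every other alternative, and we denote it by $c$.

A profile is *$d$-Euclidean* if agents and alternatives can be located in $\mathbb R^d$ so that every agent ranks the alternatives by their distance from her. For $d\ge N$, every profile is $d$-Euclidean (Lemma A.5).

A *procedure* is a finite tree whose leaves are labeled by alternatives. Every other node is of one of two kinds.

1. At a *move*, one specified agent observes the history and selects a child.
2. At a *referendum*, there are two children, and all $N$ agents choose between them by majority vote.

A procedure does not depend on the profile or on any locations. Its *committee* is the set of agents who have a move somewhere in the tree. It is an *$r$-vote procedure* if every path contains at most $r$ referenda. Moves can represent proposals, vetoes, reports about preferences, or votes in a roll call. A *randomized procedure* is a lottery over procedures, drawn publicly before play begins.

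An *equilibrium* is a subgame perfect Nash equilibrium in which, at every referendum, an agent who strictly prefers one continuation votes for it. Since rankings are strict, backward induction assigns a unique *value* to every node. The value of a leaf is its label. The value of a move is the mover's favorite among the values of its children. The value of a referendum is the majority winner among the values of its children. All equilibria, pure or mixed, lead to the value of the root. We say that the procedure *selects* this alternative, and that it *fails* if a Condorcet winner exists and is not selected.

The PSV procedure uses a nonempty list $Q$ of proposers and nonempty panels $J_1,J_2,\dots$ of agents. An agent may hold several seats, in which case she acts and is counted once per seat. There are three stages.

1. **Propose.** In a fixed order, each proposer names an alternative. Let $Y$ be the set of alternatives named.
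2. **Screen.** In round $t=1,2,\dots$, as long as $|Y|\ge3$, a fixed rule divides $Y$ into three slates whose sizes differ by at most one. In a fixed order, each member of $J_t$ supports one slate. The slate with the least support is deleted from $Y$, with ties broken by a fixed rule.
3. **Vote.** If two alternatives remain, a referendum decides between them. If there is only one, it is adopted.

A round reduces a list of size $\ell$ to at most $\lceil2\ell/3\rceil$, and $\lceil2\ell/3\rceil-2\le\frac23(\ell-2)$. Hence there are at most $\lceil\log_{3/2}|Q|\rceil$ rounds. By *PSV with committee $A$* we mean that $Q$ and all panels equal $A$.

The following example shows why PoV itself does not extend to our domain.

**Example.** In PoV, agents simultaneously decide whether to propose or to vote. Two randomly drawn proposals are put to those who chose to vote. If everybody proposes, a uniformly drawn proposal is implemented.

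Let $X=\{c,a_1,\dots,a_N\}$. Agent $i$ obtains utility $1$ from $a_i$, utility $1/2$ from $c$, and distinct utilities in $[0,1/N)$ from the other alternatives. Then $c$ beats every rival by $N-1$ votes to one. Suppose every agent proposes her favorite. Each then expects at least $1/N$. Another proposal yields less. Voting yields less than $1/N$, because the outcome is then somebody else's favorite. This is an equilibrium of PoV in which $c$ is never chosen.

## 4 The Two-Thirds Result

Given a profile with Condorcet winner $c$, call a panel *balanced* if, for every $z\ne c$, more than one third of its members prefer $c$ to $z$. These members may differ from one $z$ to another.

**Theorem 1.** *Suppose that there is a Condorcet winner $c$, that every panel is balanced, and that no alternative is preferred to $c$ by all proposers. Then PSV selects $c$. In particular, PSV with a balanced committee selects $c$.*

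The argument runs backwards. If $c$ reaches the referendum, it wins. Suppose that $c$ wins whenever it survives the current round. Then two of the three possible deletions lead to $c$, and the third leads to some alternative $z$. The round is thus a contest between $c$ and $z$, and those who prefer $c$ only need to keep its slate out of last place. More than one third of the seats suffices for this. It follows that every proposer can secure $c$ by naming it, so a different outcome would have to be preferred by all of them.

For an illustration, take three alternatives and five members. Three members rank $c$ last and two rank it first. If all three alternatives are proposed, the latter two support $c$. The other three cannot give two votes to each of its rivals. Hence $c$ reaches the ballot against the wishes of a majority of the committee.

Agents outside the committee only compare the two alternatives on the ballot. They need to know nothing but their own ranking.

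## 5 Sharpness and Additional Referenda

A more elaborate procedure cannot cope with a more biased committee, unless it holds more referenda.

**Theorem 2.** *Let $r\ge1$ and $K=2^r$, and let $A$ be a set of $s\ge1$ agents.*

1. *There is an $r$-vote procedure with committee $A$ that selects the Condorcet winner $c$ whenever, for every $z\ne c$, more than $s/(K+1)$ members of $A$ prefer $c$ to $z$.*
2. *Let $m>K$ and $N>2s$. Every $r$-vote procedure whose committee is contained in $A$ fails at some $1$-Euclidean profile at which, for every $z\ne c$, exactly $\lfloor s/(K+1)\rfloor$ members of $A$ prefer $c$ to $z$.*

Thus one referendum corrects a bias of less than $2/3$, two referenda a bias of less than $4/5$, and three a bias of less than $8/9$. The reason for the second part is easiest to see for one final referendum. If a third of the committee could always place its favorite on the ballot against the other members, three disjoint thirds could place three alternatives on a ballot with two places.

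## 6 Committees Drawn by Lot

### 6.1 The probability of failure

Let $\beta(N,s)$ be the probability that a uniformly drawn set of $s$ agents contains at most $s/3$ members of a given set of $k+1$ agents. We show in the Appendix that

$$\beta(N,s)\le(27/32)^{s/3}\le e^{-s/18}.\tag{1}$$

**Theorem 3.**

1. *Let $1\le s\le N$. At every profile, PSV with a uniformly drawn committee of $s$ agents fails with probability at most $(m-1)\,\beta(N,s)$.*
2. *Let $0\le s\le N$. Every randomized one-vote procedure whose committees have at most $s$ members fails with probability at least $\beta(N,s)/3$ at some $1$-Euclidean profile.*

For every committee size, the worst-case failure probability of PSV is therefore within a factor $3(m-1)$ of the best possible. By (1), a size of $\min\{N,\lceil18\ln(m/\delta)\rceil\}$ brings it down to $\delta$.

The theorem also determines the size needed for certainty. We have $\beta(N,s)=0$ exactly if $s-k>s/3$. Hence a one-vote procedure that never fails and has at most $s$ committee members exists if and only if $s>\frac34(N-1)$.

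### 6.2 The optimal size

Theorem 3 leaves open whether the committee must grow with the number of alternatives. This is not evident, since the members are fully informed and may be made to interact for arbitrarily long.

Let $s^*(N,m,d,\delta)$ be the least $s$ such that some randomized one-vote procedure, with committees of at most $s$ members, fails with probability at most $\delta$ at every $d$-Euclidean profile.

**Theorem 4.** *There is an absolute constant $C$ such that, for all odd $N\ge3$, all $m\ge3$, $d\ge1$ and $0<\delta\le1/5$,*

$$\tfrac1{11}\,\sigma\ \le\ s^*(N,m,d,\delta)\ \le\ C\sigma,\qquad\text{where}\quad\sigma=\min\Big\{N,\ \min\{d,\ln m\}+\ln\tfrac1\delta\Big\}.$$

*The upper bound is attained by PSV with a committee drawn by lot.*

For the lower bound, we construct profiles with two special pairs of alternatives. The first pair contains the Condorcet winner, and an agent outside the committee decides which of its two members that is. The procedure must therefore be able to put this pair to a referendum. The second pair is preferred by the entire committee to the first and to every other alternative still in contention. If this pair can be put to a referendum, the committee will see to it that one of its members wins. The procedure cannot tell the two pairs apart, and so it errs with constant probability.

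### 6.3 One task per member

As in PoV, the work can be divided so that nobody has more than one task before the vote. This costs a factor of order $\log\log(m/\delta)$ in the size of the committee.

**Proposition 1.** *Let $0<\delta<1$, $q=\lceil\log_2(2m/\delta)\rceil$, $L=\lceil\log_{3/2}q\rceil$ and $t=\lceil18\ln(2Lm/\delta)\rceil$, and suppose $N\ge q+Lt$. Draw $q$ proposers and $L$ panels of $t$ agents uniformly at random, all disjoint. Then each of these agents moves at most once, and at every profile PSV fails with probability at most $\delta$.*

*Proof.* A given $z\ne c$ is preferred to $c$ by all proposers with probability at most $2^{-q}$. By (1), a given panel is unbalanced with probability at most $me^{-t/18}$. The hypotheses of Theorem 1 are thus violated with probability at most $m2^{-q}+Lme^{-t/18}\le\delta$. ∎

## 7 Implementation with Certainty

The whole electorate is a balanced committee, so PSV with committee $[N]$ never fails. Its screening rounds, however, would amount to further popular votes. This can be avoided. Although more than $\frac34(N-1)$ agents must be eligible to move, few moves need to take place in any one play.

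**Theorem 5.** *Let $N\ge20{,}000$ and let $m$ be arbitrary. There is a one-vote procedure, without lotteries, that selects the Condorcet winner whenever one exists and in which every play has the following form. First, $(N+1)/2$ agents move once each. Then at most $150(\ln N)^2$ agents move once each. Finally, at most one referendum is held.*

Each proposer attaches a *brief* to her proposal. For every rival alternative, the brief names a majority that is claimed to prefer her proposal. The panels are then composed so that every claimed majority against a submitted proposal holds more than a third of the seats. The claims are never verified. False briefs can influence who sits on the panels, but they cannot remove the protection that a truthful brief gives to the Condorcet winner.

## 8 Elections

In an election, the candidates are given, so no proposal stage is needed. Consider the following *primary*. Start with $Y=X$ in a fixed order. In each round, the first three candidates of $Y$ serve as slates, and a roll call of the committee deletes the least supported one. After $m-2$ rounds, the electorate chooses between the two remaining candidates.

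This version takes more rounds than PSV, but it also gives a guarantee when there is no Condorcet winner. The *top cycle* is the smallest nonempty set $T\subseteq X$ whose members beat all non-members. It equals $\{c\}$ if $c$ is a Condorcet winner. The next result carries the conclusion of Bag et al. (2009) over to a single popular vote.

**Proposition 2.** *At every profile, the primary with a uniformly drawn committee of $s\ge18\ln(m^2/\delta)$ agents selects a member of the top cycle with probability at least $1-\delta$.*

## 9 Discussion and Outlook

With complete information and strict preferences, one referendum suffices to reach the Condorcet winner, without any assumption on the shape of preferences. The ballot can be prepared by self-interested agents, provided that no rival is favored by two thirds of them. Drawing lots achieves this with high probability, and with a committee whose size need not grow with the electorate.

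The results have three limitations. First, committee members must foresee the outcomes of later rounds and of the referendum. It would be valuable to know what remains when they only have opinion polls. Second, the lower bounds concern the procedures of Section 3. They do not cover general simultaneous-move mechanisms such as that of Maskin (1999), transfers, or lotteries drawn during play. Third, the briefs of Theorem 5 are long. That theorem limits how often agents act, and not how much they say.

We also leave open how the optimal committee size depends on the number of referenda. Our proof that it grows like $\log m$ uses the restriction to one referendum in an essential way.

## References

Bag, P. K., Sabourian, H., & Winter, E. (2009). Multi-stage voting, sequential elimination and Condorcet consistency. *Journal of Economic Theory*, 144(3), 1278–1299.

Baker, K. A., & Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 165–174.

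Barberà, S., & Coelho, D. (2010). On the rule of k names. *Games and Economic Behavior*, 70(1), 44–61.

Barberà, S., & Coelho, D. (2017). Balancing the power to appoint officers. *Games and Economic Behavior*, 101, 189–203.

Caragiannis, I., Micha, E., & Peters, J. (2024). Can a few decide for many? The metric distortion of sortition. *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2406.02400.

Dutta, B., & Sen, A. (1993). Implementing generalized Condorcet social choice functions via backward induction. *Social Choice and Welfare*, 10, 149–160.

Gersbach, H. (2026). Propose or Vote: A canonical democratic procedure. arXiv:2506.05998, first version June 2025.

Gersbach, H., & Valkanova, K. (2026). Voting with random proposers: Two rounds may suffice. arXiv:2410.20476, first version October 2024.

Herrero, M., & Srivastava, S. (1992). Implementation via backward induction. *Journal of Economic Theory*, 56, 70–88.

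Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 516–527.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1), 23–38.

McKelvey, R. D., & Niemi, R. G. (1978). A multistage game representation of sophisticated voting for binary procedures. *Journal of Economic Theory*, 18, 1–22.

Meir, R., Sandomirskiy, F., & Tennenholtz, M. (2021). Representative committees of peers. *Journal of Artificial Intelligence Research*, 71. arXiv:2006.07837.

Milgrom, P., & Roberts, J. (1986). Relying on the information of interested parties. *RAND Journal of Economics*, 17(1), 18–32.

Miller, N. R. (1977). Graph-theoretical approaches to the theory of voting. *American Journal of Political Science*, 21(4), 769–803.

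Peress, M. (2008). Selecting the Condorcet winner: Single-stage versus multi-stage voting rules. *Public Choice*, 137, 207–220.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1), 28–76.

## A Appendix

### A.1 Proof of Theorem 1

#### A.1.1 Lemmata

**Lemma A.1.** *Consider a roll call of a panel $J$ on $K+1$ slates, after which a least supported slate is deleted. Suppose that deleting one particular slate $Y_0$ leads to a node of value $z$, and that deleting any other slate leads to a node of value $x\ne z$. If more than $|J|/(K+1)$ members prefer $x$ to $z$, the roll call has value $x$.*

*Proof.* Every node of the roll call has value $x$ or $z$. Let $S$ be the set of members who prefer $x$. Call a history of the roll call *loyal* if all members of $S$ who have already moved supported $Y_0$. We show by backward induction that every loyal history has value $x$.

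At a complete loyal history, $Y_0$ has more than the average support. It is not deleted, so the value is $x$. If the next mover at an incomplete loyal history is not in $S$, all children are loyal and have value $x$. If she is in $S$, one child is loyal and has value $x$, which she prefers to $z$. The empty history is loyal, and the claim follows. ∎

**Lemma A.2.** *Let $c$ be the Condorcet winner. Consider a node of PSV at which the proposal stage or a screening round has just ended, with current list $Y\ni c$. Suppose that in every remaining panel and for every $z\in Y\setminus\{c\}$, more than a third of the members prefer $c$ to $z$. Then the node has value $c$.*

*Proof.* We use induction on $|Y|$. If $|Y|\le2$, then $c$ is adopted or wins the referendum.

Let $|Y|\ge3$. The game after the next roll call depends only on the deleted slate, and not on who supported which slate. The same is therefore true of its value. By induction, deleting a slate that does not contain $c$ gives value $c$. Deleting the slate that contains $c$ gives some value $z\in Y\setminus\{c\}$. Lemma A.1 with $K=2$ completes the induction. ∎

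**Lemma A.3.** *Suppose that an agent moves on every path of a procedure, and that her first move always has a child of value $c$. Then the procedure selects $c$ or an alternative that she prefers to $c$.*

*Proof.* Every node that is not a leaf has a child of the same value. So there is a path on which all nodes have the value of the root. At her first move on this path, that value is her favorite in a set containing $c$. ∎

#### A.1.2 Proof of Theorem 1

If a proposer names $c$, the list contains $c$ whatever the other proposers do. By Lemma A.2, every completion of the proposal stage then has value $c$. Hence naming $c$ leads to a child of value $c$. By Lemma A.3, the selected alternative is $c$ or is preferred to $c$ by all proposers. The second case is excluded by assumption.

In a balanced committee, for every $z\neq c$ at least one member prefers $c$ to $z$. This gives the last statement of the theorem. ∎

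### A.2 Proof of Theorem 2

*Part 1.* Modify PSV with committee $A$ as follows. As long as $|Y|>K$, divide $Y$ into $K+1$ nonempty slates by a fixed rule and delete a least supported one. Once $|Y|\le K=2^r$, repeatedly split $Y$ into two parts whose sizes differ by at most one, and let a referendum choose the part to keep. At most $r$ referenda leave a single alternative.

Every list containing $c$ has value $c$, by induction on its size. At a referendum, the part containing $c$ has value $c$, which beats the value of the other part. At a roll call, Lemma A.1 applies as in the proof of Lemma A.2. Lemma A.3 now concludes the argument as in Section A.1.2.

*Part 2.* Fix distinct alternatives $a_1,\dots,a_{K+1}$ and, for each $j$, a ranking $\rho_j$ with $a_j$ on top. For a majority $M\subseteq[N]$, let $P(j,M)$ be the profile in which the members of $M$ have ranking $\rho_j$ and all others have the reverse ranking. Its Condorcet winner is $a_j$. It is $1$-Euclidean: place the alternatives at $1,\dots,m$ in the order $\rho_j$, the members of $M$ at $0$, and the others at $m+1$.

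**Lemma A.4.** *Consider an $r$-vote procedure whose committee is contained in $A$. Let $M_1,\dots,M_{K+1}$ be majorities such that the sets $M_j\cap A$ are pairwise disjoint. Then the procedure fails at $P(j,M_j)$ for some $j$.*

*Proof.* For a node $v$, let $I(v)$ be the set of indices $j$ such that $v$ has value $a_j$ at $P(j,M_j)$. If the claim is false, then $|I(v)|=2^r+1$ at the root. We walk down the tree.

Let $v$ be a move of agent $i\in A$. If $j\in I(v)$ and $i\notin M_j$, then $i$ ranks $a_j$ last at $P(j,M_j)$. Since $a_j$ is nevertheless her favorite among the values of the children, all children have value $a_j$ at that profile. There is at most one $j\in I(v)$ with $i\in M_j$, and for this $j$ some child has value $a_j$. Hence some child $u$ satisfies $I(u)\supseteq I(v)$.

Let $v$ be a referendum. Each $j\in I(v)$ belongs to $I(u)$ for at least one of the two children $u$. Hence some child satisfies $|I(u)|\ge|I(v)|/2$.

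We arrive at a leaf $v$ with $|I(v)|\ge(2^r+1)/2^r>1$. Its label would have to equal two distinct alternatives, a contradiction. ∎

Choose disjoint sets $G_1,\dots,G_{K+1}\subseteq A$ of size $\lfloor s/(K+1)\rfloor$, and put $M_j=G_j\cup([N]\setminus A)$. These sets are majorities because $N>2s$. At $P(j,M_j)$, the members of $A$ who prefer $a_j$ to any given rival are exactly those in $G_j$. Part 2 follows from Lemma A.4. ∎

### A.3 Proof of Theorem 3

*Inequality (1).* Let $H$ count the members of a given set of $k+1$ agents in a uniformly drawn set of $s$ agents. By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $(k+1)/N>1/2$, this gives $\mathbb E[2^{-H}]\le(3/4)^s$. By Markov's inequality,

$$\beta(N,s)=\Pr[H\le s/3]\le2^{s/3}(3/4)^s=(27/32)^{s/3}.$$

The second inequality in (1) holds because $\ln(32/27)>1/6$.

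*Part 1.* For each $z\ne c$, fix $k+1$ agents who prefer $c$ to $z$. The committee contains at most $s/3$ of them with probability $\beta(N,s)$. If this happens for none of the $m-1$ rivals, the committee is balanced and Theorem 1 applies.

*Part 2.* Use the profiles of Section A.2 with $K=2$. Draw $j\in\{1,2,3\}$ and a set $M$ of $k+1$ agents uniformly and independently. We show that every fixed one-vote procedure with at most $s$ committee members fails at $P(j,M)$ with probability at least $\beta(N,s)/3$. Averaging over the lottery of a randomized procedure then yields a single profile with the same bound.

Let $A$ be a set of exactly $s$ agents that contains the committee. Fix $q\le s/3$ with $\Pr[|M\cap A|=q]>0$. Draw three disjoint $q$-element sets $G_1,G_2,G_3\subseteq A$ uniformly. Independently, draw a set $O\subseteq[N]\setminus A$ of $k+1-q$ agents uniformly. Each set $M_j=G_j\cup O$ is distributed as $M$ conditional on $|M\cap A|=q$.

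By Lemma A.4, in every realization the procedure fails at one or more of the three profiles $P(j,M_j)$. So it fails at $P(j,M)$ with probability at least $1/3$, conditional on $|M\cap A|=q$. Finally, $\Pr[|M\cap A|\le s/3]=\beta(N,s)$ by symmetry. ∎

### A.4 Proof of Theorem 4

#### A.4.1 The upper bound

The committee $[N]$ is balanced, so $s^*\le N$. By Theorem 3 and (1), $s^*\le\lceil18\ln(m/\delta)\rceil$.

For the dependence on $d$, we use the following theorem (Talagrand, 1994; Li, Long, and Srinivasan, 2001). There is an absolute constant $C_0$ with the following property. Take a probability distribution on a finite set, a family of subsets of VC dimension at most $D$, and at least $C_0(D+\ln(1/\delta))/\eta^2$ independent draws. Then, with probability at least $1-\delta$, the sample frequency of every set in the family is within $\eta$ of its probability.

At a $d$-Euclidean profile, the agents who prefer $c$ to $z$ are those located in an open half-space. As $z$ varies, these sets of agents therefore form a family of VC dimension at most $d+1$. Each contains more than half of all agents. Fill $\lceil36C_0(d+1+\ln(1/\delta))\rceil$ seats by independent uniform draws, and take $\eta=1/6$. With probability at least $1-\delta$ the committee is balanced, and Theorem 1 applies.

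The minimum of the three bounds is at most $C\sigma$ for an absolute constant $C$.

#### A.4.2 Lemmata for the lower bound

**Lemma A.5.** *A profile with at most $d$ distinct rankings is $d$-Euclidean.*

*Proof.* List the rankings as $1,\dots,d$, repeating some if necessary. Let $u_j(x)$ be the number of alternatives below $x$ in ranking $j$. Place $x$ at $u(x)=(u_1(x),\dots,u_d(x))$. Place the agents with ranking $j$ at $\lambda e_j$, where $e_j$ is the $j$-th unit vector and $\lambda=dm^2$. The squared distance between these points is $\lambda^2-2\lambda u_j(x)+\|u(x)\|^2$. Since $0\le\|u(x)\|^2\le\lambda$, it is strictly smaller for alternatives with larger $u_j(x)$. ∎

**Lemma A.6.** *Let $s\ge1$, $N\ge4s$ and $m\ge2\cdot16^s+2$. Every randomized one-vote procedure whose committees have at most $s$ members fails with probability at least $1/4$ at some profile with at most $8s$ distinct rankings.*

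*Proof.* We construct a random profile at which every fixed one-vote procedure with at most $s$ committee members fails with probability at least $1/4$. The lemma then follows by averaging.

**Step 1: The random profile.** Divide the agents into $4s$ groups whose sizes differ by at most one. Let $B_1,\dots,B_h$ be all unions of $s$ groups, so that $h=\binom{4s}{s}\le16^s$. Every set of at most $s$ agents is contained in some $B_j$. Every $B_j$ is a minority, because

$$|B_j|<s\left(\frac N{4s}+1\right)\le\frac N2.$$

Enumerate $X$ uniformly at random as $x_1,\dots,x_m$. For $j=1,\dots,h+1$, put

$$Z_j=\{x_{2j-1},x_{2j}\},\qquad W_j=Z_j\cup\dots\cup Z_{h+1}.$$

Write $a=x_{2h+1}$ and $b=x_{2h+2}$, so that $W_{h+1}=\{a,b\}$. Independently, draw an agent $w$ uniformly and toss a fair coin. Rankings are built from the inside out.

1. The first $k$ agents other than $w$ prefer $a$ to $b$, and the last $k$ prefer $b$ to $a$. The coin determines which of the two $w$ prefers.
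2. For $j=h,h-1,\dots,1$, the members of $B_j$ put $Z_j$ above all of $W_{j+1}$, and the other agents put it below all of $W_{j+1}$. Everybody prefers $x_{2j-1}$ to $x_{2j}$.
3. Everybody puts $x_{2h+3},\dots,x_m$ at the bottom, in this order.

An agent's ranking depends only on her group and on her comparison of $a$ with $b$. So there are at most $8s$ distinct rankings. Since each $B_j$ is a minority, $a$ and $b$ beat all other alternatives. The Condorcet winner is the one of them that $w$ prefers. Note also that each $W_j$ occupies consecutive positions in every ranking.

**Step 2: Conditioning.** Fix a one-vote procedure with committee $A$, where $|A|\le s$, and fix $j\le h$ with $A\subseteq B_j$. We have $w\notin A$ with probability at least $1-s/N\ge3/4$. Condition on such a $w$, and on the alternatives $x_t$ for all $t\notin\{2j-1,\dots,2h+2\}$. It suffices to show that the conditional probability of failure is at least $1/3$.

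The set $W=W_j$ is now fixed. The remaining randomness consists of a uniform enumeration of $W$ and the coin. In particular, each of $Z_j$ and $\{a,b\}$ is uniformly distributed over the two-element subsets of $W$.

**Step 3: Live nodes.** Let $\pi$ send all elements of $W$ to one new symbol and leave the other alternatives unchanged. As $W$ is consecutive in every ranking, each agent has an induced ranking of $\pi(X)$. The induced rankings do not depend on the remaining randomness.

Taking an agent's favorite from a set commutes with $\pi$, and so does taking the majority winner of a pair. By backward induction, the image under $\pi$ of the value of any node does not depend on the remaining randomness. In particular, whether a node has its value in $W$ does not depend on it.

Call a node *live* if it and all its ancestors have their values in $W$. If the root is not live, the procedure fails for certain. So assume that it is live. Every live node other than a leaf has a live child, and:

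- the value of a live move is the mover's favorite among the values of its live children;
- the value of a live referendum with one live child is the value of that child;
- the value of a live referendum with two live children is the majority winner among their values.

For a live node $u$, let $R(u)\subseteq W$ be the set of labels of the live leaves in the subtree rooted at $u$. By induction, the value of $u$ lies in $R(u)$.

Call a pair $\{x,y\}\subseteq W$ of distinct alternatives *admissible* if some live referendum has two live children $u,u'$ with $x\in R(u)$ and $y\in R(u')$. The set of admissible pairs does not depend on the remaining randomness. Let $p$ be the fraction of the two-element subsets of $W$ that are admissible.

**Step 4: If $Z_j$ is admissible, the procedure fails.** Since $A\subseteq B_j$, every committee member ranks $Z_j$ above the rest of $W$. Hence a live move has its value in $Z_j$ as soon as one of its children does.

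Take a live referendum $v$, with children $u$ and $u'$, that makes $Z_j$ admissible. There is no other referendum above or below $v$. From $u$, a path of live moves leads to a leaf with label in $Z_j$. Going up this path, we find that the value of $u$ is in $Z_j$. The same holds for $u'$, and therefore for $v$. All ancestors of $v$ are live moves, so the value of the root is in $Z_j$. It is neither $a$ nor $b$.

**Step 5: If $\{a,b\}$ is not admissible, the outcome does not depend on the coin.** Fix the enumeration of $W$. The two profiles given by the coin differ only in how $w$ orders the adjacent alternatives $a$ and $b$. We show by backward induction that every live node has the same value at both profiles.

This is clear for leaves and for referenda with one live child. It holds for moves because $w\notin A$. At a referendum with two live children, the values of the children are equal or form an admissible pair. An admissible pair differs from $\{a,b\}$, so its majority winner is the same at both profiles.

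The Condorcet winner does depend on the coin. Hence the procedure fails for at least one of the two results of the toss.

**Step 6: Conclusion.** By Step 4, the conditional probability of failure is at least $p$. By Step 5, it is at least $(1-p)/2$. One of these numbers is at least $1/3$. ∎

#### A.4.3 The lower bound

Let $s=s^*(N,m,d,\delta)$. Every $1$-Euclidean profile is $d$-Euclidean, so Theorem 3 gives $\delta\ge\beta(N,s)/3$. Since $\beta(N,0)=1$ and $\delta\le1/5$, we have $s\ge1$. If $N<4s$, then $s>\sigma/4$ and we are done.

Let $N\ge4s$. Then $k-s+1>N/4$. By considering the event that the sample misses the given majority entirely, we obtain

$$\beta(N,s)\ge\prod_{i=0}^{s-1}\frac{k-i}{N-i}\ge4^{-s}.$$

Hence $\ln(1/\delta)\le\ln3+s\ln4\le3s$.

If both $d\ge8s$ and $m\ge2\cdot16^s+2$, Lemmata A.5 and A.6 give a $d$-Euclidean profile with failure probability at least $1/4>\delta$, which is impossible. So $d<8s$, or $\ln m\le\ln(3\cdot16^s)\le4s$. In either case $\min\{d,\ln m\}\le8s$. Together, these bounds give $\sigma\le11s$. ∎

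### A.5 Proof of Theorem 5

Put $L=\lceil\log_{3/2}N\rceil$ and $t=\lceil54\ln N\rceil$. For $N\ge20{,}000$ we have $L\le2.6\ln N$ and $t\le55\ln N$, and therefore

$$Lt\le150(\ln N)^2\le N.$$

The last inequality holds at $N=20{,}000$, and $(\ln N)^2/N$ decreases from there on.

*The procedure.* Agents $1,\dots,k+1$ move in turn. Agent $i$ names an alternative $y_i$ and, for every $z\ne y_i$, a set $S_{i,z}$ of $k+1$ agents. Let $Y=\{y_1,\dots,y_{k+1}\}$.

Call a sequence $J_1,\dots,J_L$ of disjoint panels of size $t$ *suitable* if

$$|J_\ell\cap S_{i,z}|>t/3\qquad\text{for all }\ell\le L,\ i\le k+1\text{ and }z\in Y\setminus\{y_i\}.$$

A suitable sequence exists whatever has been announced. Indeed, draw $L$ disjoint panels uniformly at random. There are at most $L(k+1)^2<N^3$ conditions, and by (1) each is violated with probability at most $e^{-t/18}\le N^{-3}$.

The procedure takes the lexicographically first suitable sequence. With these panels, it runs the screening and voting stages of PSV on $Y$. Since $|Y|\le N$, at most $L$ rounds are needed. Every play thus has the stated form.

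*The outcome.* Let $c$ be the Condorcet winner. Suppose that proposer $i$ names $c$ and, for every $z\ne c$, a set $S_{i,z}$ of agents who do prefer $c$ to $z$. Whatever the others announce, we then have $c\in Y$. Moreover, for every $z\in Y\setminus\{c\}$, more than a third of every panel prefers $c$ to $z$. The panels are fixed before screening begins, so Lemma A.2 applies. Hence this announcement leads to a child of value $c$.

By Lemma A.3, the selected alternative is $c$ or is preferred to $c$ by all $k+1$ proposers. In the second case it would beat $c$, which is impossible. ∎

### A.6 Proof of Proposition 2

Let $T$ be the top cycle. There are fewer than $m^2$ pairs $(x,z)$ with $x\in T$ and $z\notin T$, and in each of them $x$ beats $z$. By (1), with probability at least $1-m^2e^{-s/18}\ge1-\delta$, more than a third of the committee prefers $x$ to $z$ for every such pair. Assume that this event occurs. We show by induction on $|Y|$ that every list $Y$ with $Y\cap T\ne\emptyset$ has its value in $T$.

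For $|Y|=2$, either both candidates are in $T$, or the one in $T$ wins the referendum.

Let $|Y|\ge3$. If each of the three possible deletions leaves a member of $T$ on the list, all continuations have their values in $T$, and so does the roll call. Otherwise $Y\cap T=\{x\}$, where $x$ is one of the three candidates under consideration. By induction, deleting either of the other two gives value $x$. Deleting $x$ gives some value $z\notin T$. By Lemma A.1, the roll call has value $x$.

Taking $Y=X$ proves the proposition. ∎
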